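\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Sh}{\widehat S}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Finely Must a Source Be Split?\\
The Effective Sample Size of Domain Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-source adaptation uses one weight per domain in place of one weight per example.
We determine what this costs when the domains are chosen as well as possible, but before the target is known.
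Suppose that $n$ examples are partitioned into $k$ sub-domains, that the discrepancy is defined by a $D$-dimensional space of functions, and that $\mathrm{poly}(D)\le k\le n$.
A target is a reweighting of the examples, bounded above and below by fixed positive constants.
We show that every dataset has a partition with which every target can be matched with zero discrepancy, at effective sample size of order $\max\{k,\ n e^{-O(D/\log k)}\}$.
On Gaussian data no partition does better, apart from constant factors and the constant in the exponent.
There, unless $\log k\cdot\log n$ is at least of order $D$, the best $k$ sub-domains are worth only $O(k)$ individually weighted examples.
If weights may be negative, the optimal worst-case order becomes $\max\{k,\ n/(1+D/\log k)\}$.
We also obtain upper and lower bounds for the spectral discrepancy of least squares and for kernel discrepancies.
\end{abstract}

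\section{Introduction}

Large training sets are often organized once and reused for many purposes.
A health registry, for example, may sort its records into cohorts, and a clinic with its own patient population then decides how much weight each cohort receives.
Likewise, a text corpus can be clustered once and the clusters reweighted for each downstream task \citep{grangier}.
A few weights are easier to learn and to store than one weight per example.
But they move whole groups at once, so matching a target may require discarding most of the data, or may be impossible.

The theory of multi-source adaptation explains how to weight domains that are already given \citep{bendavid,konstantinov,mansour21}.
The bound behind the Domain AggRegation Network (DARN) of \citet{wen} balances two quantities: discrepancy from the target and effective sample size.
Its authors note that a source may overlap the target only in part.
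For that case they suggest cutting the sources into smaller datasets, for instance by clustering, and aggregating the pieces.
The suggestion leaves a basic question unanswered.
If the pieces are chosen optimally, how many are needed before weighting domains is a good substitute for weighting examples?

We answer this question for partitions that are fixed before the target is seen, and for targets that are bounded reweightings of the data.
There are three contributions.
First, for any dataset and any discrepancy defined by a $D$-dimensional function space, we construct one partition that matches all targets whose weights are bounded above and below by fixed positive constants.
With $k\ge\mathrm{poly}(D)$ parts, the effective sample size falls by a factor of at most $e^{O(1+D/\log k)}$.
Negative weights reduce this factor to $O(1+D/\log k)$.
Second, we prove matching lower bounds on Gaussian data, valid for every partition.
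They also apply to classification with halfspaces.
Third, we treat two standard discrepancies.
In the worst case over large datasets, keeping a $1/k$ fraction of the data takes $k=e^{\Theta(d)}$ sub-domains for least squares in $\RR^d$.
For a bounded kernel and accuracy $\epsilon$, it takes $k=e^{\Theta(1/\epsilon)}$.

Section~\ref{sec:background} defines the problem.
Section~\ref{sec:method} states the theorems and describes the construction.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open.
All proofs are in the appendices.

\section{Background on Domain Weighting}
\label{sec:background}

Pool the source inputs into a dataset $x_1,\dots,x_n$, treating repeated values as distinct points, and write $\Sh f=\frac1n\sum_jf(x_j)$.
A \emph{target} is a reweighting $Tf=\Sh(wf)$ with $w\ge0$ and $\Sh w=1$.
Under covariate shift, $w$ is the vector of normalized importance weights.
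We call $T$ a \emph{$B$-target} if $1/B\le w\le B$.

A \emph{split} is a partition of the dataset into nonempty sub-domains $A_1,\dots,A_k$, with sizes $n_i$ and empirical distributions $\Sh_i$.
It may depend on the inputs in any way.
Domain weights $\alpha$ sum to one, and we write $\alpha\in\Delta$ when they are also nonnegative.
Given a class $\Fcal$ of test functions, define
\[
S_\alpha=\sum_i\alpha_i\Sh_i,\qquad
\disc(T,S_\alpha)=\sup_{f\in\Fcal}|Tf-S_\alpha f|,\qquad
\neff(\alpha)=\Big(\sum_i\frac{\alpha_i^2}{n_i}\Big)^{-1}\le n .
\]
When $\Fcal$ consists of the losses $x\mapsto L(h(x),h'(x))$, this is the discrepancy of \citet{mansour09}.
When every sub-domain has $m$ points, $\neff$ is the effective sample size $m/\|\alpha\|_2^2$ of \citet{wen}.

The two quantities have an exact statistical meaning.
Suppose the labels are $f(x_j)$ plus independent centered noise of variance $\sigma^2$, and let $\bar y_i$ be the mean label on $A_i$.
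If the split and the weights do not depend on the labels, then
\[
\sup_{f\in\Fcal}\ \EE\Big(\sum_i\alpha_i\bar y_i-Tf\Big)^2
=\disc(T,S_\alpha)^2+\frac{\sigma^2}{\neff(\alpha)} .
\]
Weighting examples individually gives zero discrepancy and $\neff=n/\Sh w^2\ge n/B$.
This is our benchmark.

Let $V$ be the span of $\Fcal$ and the constants, viewed as functions on the dataset.
Throughout, $C$ and $c$ denote positive universal constants, logarithms are natural, and $|\cdot|$ is the Euclidean norm.

\section{Splitting Source Domains}
\label{sec:method}

\subsection{Theory}

Our main theorem makes no assumption on the data (Appendix~\ref{app:upper}).

\begin{theorem}
\label{thm:upper}
Let $B\ge2$, $D\ge2$ and $(BD)^C\le k\le n$.
Consider any dataset and any $\Fcal$ with $\dim V\le D$.
\begin{enumerate}
\item[(a)] There is a split into at most $k$ sub-domains such that every $B$-target $T$ has weights $\alpha\in\Delta$ with $\disc(T,S_\alpha)=0$ and
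\[
\neff(\alpha)\ \ge\ B^{-C}\max\Big\{k,\ \ n\exp\Big(-\frac{CD\log^2B}{\log k}\Big)\Big\}.
\]
\item[(b)] There is a split into at most $k$ sub-domains such that every $B$-target $T$ has weights $\alpha$, possibly negative, with $\disc(T,S_\alpha)=0$ and
\[
\neff(\alpha)\ \ge\ B^{-C}\max\Big\{k,\ \ \frac{n}{1+D/\log k}\Big\}.
\]
\end{enumerate}
\end{theorem}

For the converse, let $\psi$ clip a real number to $[-1,1]$.
For a unit vector $u\in\RR^d$, let $T_u$ be the $2$-target with weights
\[
w(x)=1+\tfrac14\big(\psi(\ip ux)-\Sh\,\psi(\ip u\cdot)\big).
\]
This is a mild shift in the direction $u$.
Even halving such a shift is expensive (Appendix~\ref{app:lower}).

\begin{theorem}
\label{thm:lower}
Let $x_1,\dots,x_n$ be iid $N(0,I_d)$ with $d\ge2$.
Let $\Fcal$ be either the linear functions of norm at most one, for which $\dim V\le d+1$, or the indicators of halfspaces.
With probability at least $1-C/n$, the following holds for every $k\ge2$ and every split into at most $k$ sub-domains.
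For at least $90\%$ of the directions $u$, we have $\disc(T_u,\Sh)\ge1/20$, and all weights with $\disc(T_u,S_\alpha)\le1/40$ satisfy
\begin{align*}
\neff(\alpha)&\le C\max\Big\{k,\ \ n\exp\Big(-\frac{cd}{\log k}\Big)\Big\}&&\text{if }\alpha\in\Delta,\\
\neff(\alpha)&\le C\max\Big\{k,\ \ \frac n{1+d/\log k}\Big\}&&\text{in general.}
\end{align*}
\end{theorem}

We draw five conclusions, regarding $B$ as fixed.
(1)~Write $\rho=n/\neff$ for the factor lost.
When $\neff$ is much larger than $k$, the worst-case trade-off for nonnegative weights is
\[
\log k\cdot\log(e\rho)\ \asymp\ D .
\]
On large datasets, keeping a constant fraction of the data takes $e^{\Theta(D)}$ sub-domains, and keeping a fraction $1/k$ takes $e^{\Theta(\sqrt D)}$.
(2)~If $\log k\cdot\log n\le cd$, then Theorem~\ref{thm:lower} gives $\neff\le Ck$ for $\alpha\in\Delta$.
The term $k$ in Theorem~\ref{thm:upper} is attained by keeping about $k$ single examples and discarding the rest.
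In this range, no clustering of Gaussian data improves on that by more than a constant factor.
(3)~The exponential cost comes from the constraint $\alpha\in\Delta$.
With polynomially many sub-domains, negative weights lose a factor of order $D/\log D$, while nonnegative weights can lose $e^{\Theta(D/\log D)}$.
(4)~The cost also comes from not knowing the target.
A split made for one given $B$-target needs only $2(D+1)$ parts to attain $\neff\ge n/B$; see the remark after Lemma~\ref{lem:round}.
(5)~A target that overlaps only part of the data has $0\le w\le B$.
Then $(1-\epsilon)T+\epsilon\Sh$ is a $\max\{B,1/\epsilon\}$-target, and matching it leaves exactly an $\epsilon$ fraction of the original discrepancy.

DARN's objective contains $\sum_i\alpha_i\disc(T,\Sh_i)$, which is at least $\disc(T,S_\alpha)$.
Our lower bounds therefore apply to it.
Our upper bounds concern the discrepancy of the mixture.

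For regression, \citet{wen} use the spectral norm of the difference between second-moment matrices.
Here $D$ is of order $d^2$, and the dependence on $B$ in Theorem~\ref{thm:upper}(a) is also optimal when $\rho=k$ (Appendix~\ref{app:spectral}).

\begin{theorem}
\label{thm:spectral}
Let $B\ge2$ and $\Fcal=\{x\mapsto\ip\theta x^2:\theta\in\RR^d,\ |\theta|\le1\}$.
\begin{enumerate}
\item[(a)] Every dataset has a split into at most $k=\lceil B^{Cd}\rceil$ sub-domains such that every $B$-target has $\alpha\in\Delta$ with zero discrepancy and $\neff(\alpha)\ge n/k$.
\item[(b)] For all $n$ large enough in terms of $B$ and $d$, there is a dataset with the following property.
If a split into $k$ sub-domains gives every $B$-target some $\alpha\in\Delta$ with discrepancy at most $1/(10B)$ and $\neff(\alpha)\ge n/\rho$, then $k\rho\ge B^{cd}/100$.
\end{enumerate}
\end{theorem}

Finally, let $\Fcal=\{\ip u{\phi(\cdot)}:|u|\le1\}$, where $\phi$ maps into the unit ball of a Hilbert space.
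Then $\disc$ is the maximum mean discrepancy \citep{gretton}.
At accuracy $\epsilon$, the role of the dimension is played by $1/\epsilon^2$ (Appendix~\ref{app:kernel}).

\begin{theorem}
\label{thm:kernel}
\begin{enumerate}
\item[(a)] Let $B\ge2$, $0<\epsilon<1$ and $(B/\epsilon)^C\le k\le n$.
For every dataset and every such $\phi$, there is a split into at most $k$ sub-domains such that every target with $0\le w\le B$ has $\alpha\in\Delta$ with $\disc(T,S_\alpha)\le\epsilon$ and
\[
\neff(\alpha)\ \ge\ (\epsilon/B)^C\max\Big\{k,\ \ n\exp\Big(-\frac{CB^2}{\epsilon^2\log k}\Big)\Big\}.
\]
\item[(b)] For $\epsilon\le1/200$ and $n\ge C$, there are a dataset and such a $\phi$ with the following property.
For every split into at most $k$ sub-domains, $k\ge2$, there is a $2$-target for which all $\alpha\in\Delta$ with discrepancy at most $\epsilon$ have
$\neff(\alpha)\le C\max\{k,\ ne^{-c/(\epsilon^2\log k)}\}$.
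\end{enumerate}
\end{theorem}

\subsection{Algorithm}

Convex duality tells us what a split must achieve.
Suppose a function $f\in V$ has mean zero under some $B$-target.
Then its positive part is a noticeable fraction of $\Sh|f|$.
Averaging $f$ within sub-domains cancels positive values against negative ones, and the split must leave some of the positive part uncancelled.
It must do so for all such $f$ at once.
The points of a sub-domain need not be close to each other.

The construction has four steps.
\begin{enumerate}
\item Grow $J$ independent binary trees of depth $t$.
At a node $A$, choose a basis of $V|_A$ whose feature map $\varphi$ satisfies $\sum_{x\in A}\varphi(x)\varphi(x)^\top/|\varphi(x)|\approx I$.
This is the $\ell_1$ Lewis position.
Then cut $A$ by a uniformly random hyperplane through the origin of the feature space.
\item Share each example equally among the $J$ leaves that contain it.
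\item If $k$ is small, keep a random sample of the leaves and merge the others.
\item Round the fractional assignment to a partition, preserving all sums of functions in $V$.
\end{enumerate}
When the term $k$ dominates in Theorem~\ref{thm:upper}, we simply apply step 3 to the individual examples.

The Lewis position is recomputed at every node.
This ensures that each cut has correlation of order at least $1/\sqrt D$ with every $f\in V$, however irregular the data are.
To favour the region where $f>0$, multiply the weights of the two children by $1+\eta$ and $1-\eta$.
Over $t$ levels, the gain is of order $\eta t/\sqrt D$, while the factor lost in effective sample size is of order $e^{\eta^2t}$.
Taking $\eta\asymp\sqrt D/t$ explains the product $\log k\cdot\log\rho$.

Once a target is given, we minimize $\sum_i\alpha_i^2/n_i$ over $\alpha\in\Delta$ subject to $S_\alpha=T$ on $V$.
The optimality conditions give $\alpha_i=n_i[\Sh_ig]_+$ for some $g\in V$.
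This has the thresholded form of DARN's projection, with the constant term of $g$ acting as the threshold.

\subsection{Complexity}

For Theorem~\ref{thm:upper} we use $J\le k$ trees of depth at most $\mathrm{poly}(k)$, each with at most $n$ nonempty nodes per level.
The Lewis position is needed only within a factor of two, and can be computed to that accuracy in polynomial time \citep{cohenpeng}.
Rounding amounts to finding a vertex of a polytope from a feasible point.
So, given a basis of $V$, the split is built with $\mathrm{poly}(n)$ arithmetic operations, and the construction succeeds with probability at least $3/4$.
Each target then requires one convex quadratic program with at most $k$ variables and $D$ equality constraints.
The program uses only the target's moments, not its weights $w$.

\section{Related Work}
\label{sec:related}

Most analyses of multi-source adaptation take the domains as given.
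\citet{bendavid}, \citet{konstantinov} and \citet{wen} bound the risk of weighted training.
\citet{mansour21} select the weights from a small labelled target sample, assuming that some mixture is close to the target.
\citet{chakraborty} and \citet{hanneke} study the cost of not knowing which sources are relevant.
Our lower bounds hold even when the target is known exactly at weighting time, and they limit what the best mixture can do.
The number of artificial domains has been studied empirically \citep{kim,seto}.
We know of no earlier result that determines its trade-off with effective sample size.

Weights on individual examples underlie discrepancy minimization \citep{cortes} and balancing weights \citep{zubizarreta}.
It is classical that few strata suffice when they are built for a known target \citep{cochran,rosenbaum}.
The multicalibrated partitions of \citet{gopalan} are also built from both distributions.

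The closest result on partitions that ignore the target concerns covariance loss \citep{boedihardjo}.
For data in a unit ball, averaging within $k$ well-chosen parts changes the covariance by $O(1/\sqrt{\log k})$ in Frobenius norm \citep{jain}.
For fixed $B$, the Cauchy--Schwarz inequality turns this into a kernel discrepancy of $O((\log k)^{-1/4})$ at a constant loss of data.
Theorem~\ref{thm:kernel} gives $O((\log k)^{-1/2})$ at a polylogarithmic loss and $O(1/\log k)$ at a loss of $k$.
Theorem~\ref{thm:upper} gives exact matching with no bound on the features.
The factor $d/\log k$ in our lower bound for signed weights has the same origin as the loss of Fisher information under quantization \citep{barnes}.

Several of our tools come from other areas.
Amplifying a correlation of $1/\sqrt D$ by repeated random hyperplanes is the idea behind the bound of \citet{lovett} for low-rank Boolean matrices, as simplified by \citet{rothvoss}; \citet{sudakov} give an iterative refinement.
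We need to handle arbitrary real values, all targets at once, and the size of the weights.
For this we combine the position of \citet{lewis} with a stopping argument.
Our trees resemble the random projection trees of \citet{dasgupta}, and our pruning step is the sampling argument of \citet{schechtman}.
The fact behind Theorem~\ref{thm:spectral}(b), that a large Gaussian set is thin in few directions, also appears in work on the Gap-Hamming problem \citep{chakrabarti}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For finite-dimensional discrepancies and targets with fixed two-sided bounds, we determined how much data survives when examples are weighted through $k$ domains chosen in advance.
With nonnegative weights and polynomially many domains, very little may survive in high dimension.
Our results identify three remedies: use superpolynomially many domains, allow negative weights, or form the domains after seeing the target.

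Several questions remain.
For the $0$-$1$ loss we proved only lower bounds.
The dependence on $B$ is shown to be optimal only when $\rho=k$, and the two bounds for kernels differ by a polynomial prefactor.
Exact matching is not proved for targets whose weights can vanish.
We also did not study overlapping domains, in which one example contributes to several weighted sums.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{From positive parts to domain weights}

A \emph{soft split} is a family of nonzero functions $\pi_1,\dots,\pi_N\ge0$ on the dataset that sum to one.
Put $\mu_jf=\Sh(\pi_jf)$.
We say that coefficients $a_j$ \emph{represent} $T$ if $\sum_ja_j\mu_jf=Tf$ for all $f\in V$.

\begin{lemma}
\label{lem:round}
Given a soft split with $N$ parts, there is a split into at most $N(D+1)$ sub-domains with the following property.
Whenever $a$ represents a target $T$, there are weights with $\disc(T,S_\alpha)=0$ and $\neff(\alpha)\ge n/\max_ja_j^2$.
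If $a\ge0$, then $\alpha\in\Delta$ and $\neff(\alpha)\ge n/\max_ja_j$.
If the soft split is already a split, no extra sub-domains are needed.
\end{lemma}

\begin{proof}
Consider the arrays $\pi'\ge0$ with $\sum_j\pi'_j=1$ and $\Sh(\pi'_jf)=\mu_jf$ for all $j$ and all $f\in V$.
They form a nonempty polytope with at most $n+ND$ equality constraints.
A vertex $\pi'$ has at most $n+ND$ positive entries.
Every point has at least one, so at most $ND$ points have more than one.
Make each of these points a sub-domain, and group the other points by their unique index $j$.
If $\pi$ is already a split, take $\pi'=\pi$.

The function $W=\sum_ja_j\pi'_j$ is constant on sub-domains, lies between $\min_ja_j$ and $\max_ja_j$, and satisfies $\Sh(Wf)=Tf$ on $V$.
In particular $\Sh W=1$.
The weights $\alpha_i=W|_{A_i}\,n_i/n$ have zero discrepancy and $\neff=n/\Sh W^2$.
Finally, $\Sh W^2\le\max W^2$, and $\Sh W^2\le\max W$ when $W\ge0$.
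\end{proof}

The weights of a single $B$-target can be written as $w=B^{-1}\pi_1+B\pi_2$ with $\pi_1+\pi_2=1$ and $\pi_1,\pi_2\ge0$.
This proves conclusion (4) in Section~\ref{sec:method}.

Set
\[
\beta=\frac1{1+B^2},\qquad \Ccal=\{f\in V:\ \Sh f_+\ge\beta\,\Sh|f|\}.
\]
A soft split is \emph{$r$-retaining} if $\sum_j(\mu_jf)_+\ge r\,\Sh|f|$ for all $f\in\Ccal$.
Since $\Sh|f|\ge\sum_j|\mu_jf|$, such a soft split satisfies the hypothesis of the next lemma.

\begin{lemma}
\label{lem:sep}
Let $0<r\le1$, and let $\mu_1,\dots,\mu_N$ be nonzero nonnegative measures on the dataset with $\sum_j(\mu_jf)_+\ge r\sum_j|\mu_jf|$ for all $f\in\Ccal$.
Then every $B$-target is represented by coefficients with $0\le a_j\le2/(r\sum_l\mu_l1)$.
\end{lemma}

\begin{proof}
Let $V_T=\{f\in V:Tf=0\}$.
For $f\in V_T$ we have $B\,\Sh f_+\ge Tf_+=Tf_-\ge\Sh f_-/B$, so $V_T\subseteq\Ccal$.
We claim that some $b\in[r,1+r]^N$ makes $\sum_jb_j\mu_j$ vanish on $V_T$.
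Otherwise, strict separation gives $f\in V_T$ with $\sum_jb_j\mu_jf<0$ for all $b$ in this box.
But the choice $b_j=r+\mathbf1\{\mu_jf>0\}$ gives
\[
\sum_jb_j\mu_jf\ge\sum_j(\mu_jf)_+-r\sum_j|\mu_jf|\ge0 ,
\]
a contradiction.
Put $a=b/\sum_lb_l\mu_l1$.
Since $f-Tf\in V_T$ for every $f\in V$, these coefficients represent $T$.
\end{proof}

\subsection{Random trees}

We use the following theorem of \citet{lewis}.
Let $U$ be a space of functions on a finite set $A$ that contains a function without zeros.
Then $U$ has a basis whose feature map $\varphi$ satisfies $\sum_{x\in A}\varphi(x)\varphi(x)^\top/|\varphi(x)|=I$.
We only need this matrix to lie between $I/2$ and $2I$.

Suppose $\dim U\le D$.
Taking traces gives $\sum_A|\varphi|\le2D$.
For a nonzero $f=\ip u\varphi$, put $Q=\sum_Af^2/|\varphi|$.
Then $|u|^2/2\le Q\le|u|\sum_A|f|$, and Cauchy--Schwarz gives $\sum_A|f|\le\sqrt{2DQ}$.
Consequently, with $\nu=|\varphi|/\sum_A|\varphi|$,
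\begin{equation}
\frac Q{|u|}\ge\sqrt{\frac Q2}\ge\frac{\sum_A|f|}{2\sqrt D}
\qquad\text{and}\qquad
|f(x)|\le4D\,\nu(x)\sum_A|f| .
\label{eq:lewis}
\end{equation}

Fix such a map $\varphi_A$ for $V|_A$, for every nonempty subset $A$ of the dataset.
A random tree has the whole dataset as its root.
Each nonempty node $A$ is cut according to the sign of $\ip g{\varphi_A(x)}$, where $g$ is a fresh standard Gaussian vector.

For the analysis, fix $f\in V$ and write $f=\ip u{\varphi_A}$ on $A$.
Define
\[
s(x)=\sign\ip g{\varphi_A(x)}\cdot\sign\ip gu ,
\]
so that $s=0$ if $f$ vanishes on $A$.
This function is constant on each child of $A$.
If $u\ne0$, Grothendieck's identity gives
\begin{equation}
\EE s(x)=\frac2\pi\arcsin\frac{f(x)}{|u|\,|\varphi_A(x)|}.
\label{eq:arcsin}
\end{equation}
Since $y\arcsin y\ge y^2$, the first inequality in \eqref{eq:lewis} yields
\begin{equation}
f(x)\,\EE s(x)\ge0\quad\text{for all }x\in A,
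\qquad
\sum_{x\in A}f(x)\,\EE s(x)\ge\frac1{\pi\sqrt D}\sum_{x\in A}|f(x)| .
\label{eq:cut}
\end{equation}

For a tree of depth $t$, let $R(f)=\sum_{\text{leaves }A}\big(\Sh(f\mathbf1_A)\big)_+$.

\begin{lemma}
\label{lem:tree}
Let $\Lambda=\pi\sqrt D\log(4/\beta)$.
\begin{enumerate}
\item[(a)] If $t\ge\Lambda$ and $f\in\Ccal$, then $\EE R(f)\ge\frac{\beta^2}{16}e^{-\Lambda^2/t}\,\Sh|f|$.
\item[(b)] If $t\ge1$ and $f\in V$, then $\EE[R(f)+R(-f)]\ge\frac1{32}\min\{1,\sqrt{t/D}\}\,\Sh|f|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\Sh|f|=1$.
Let $s_l$ be the function $s$ produced by the cuts at level $l$.

(a) Put $\eta=\Lambda/t\le1$ and $K=2e^{\eta^2t}/\beta$.
Define $b_0=1$ and
\[
b_{l+1}=b_l\big(1+\eta\,s_l\,\mathbf1\{b_l\le K\}\big).
\]
The function $b_l$ is constant on the nodes of level $l$, and $0\le b_l\le2K$.
Let $P_l=\EE\,\Sh(b_lf_+)$ and $M_l=\EE\,\Sh(b_lf_-)$.

If $f(x)>0$, then $b_l(x)$ is a submartingale by \eqref{eq:cut}.
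Hence $P_l\ge P_0\ge\beta$.
If $f(x)<0$, then $s_l(x)$ has nonpositive conditional mean, so $\EE b_l(x)^2\le(1+\eta^2)^l$.
For such $x$ and $l\le t$, it follows that $\EE[b_l(x)\mathbf1\{b_l(x)>K\}]\le e^{\eta^2t}/K=\beta/2$.
Writing $H_l=M_l-P_l+\beta/2$, we obtain
\begin{equation}
\EE\,\Sh\big(b_lf_-\mathbf1\{b_l\le K\}\big)\ \ge\ M_l-\beta/2\ \ge\ H_l .
\label{eq:active}
\end{equation}
Now apply \eqref{eq:cut} at every node with $b_l\le K$:
\[
H_{l+1}\le H_l-\frac\eta{\pi\sqrt D}\,\EE\,\Sh\big(b_l|f|\mathbf1\{b_l\le K\}\big)
\le\Big(1-\frac\eta{\pi\sqrt D}\Big)H_l .
\]
Since $H_0\le1$, we get $H_t\le e^{-\Lambda/(\pi\sqrt D)}=\beta/4$.
That is, $\EE\,\Sh(b_tf)\ge\beta/4$.
As $b_t$ is constant on leaves and lies in $[0,2K]$, we have $\Sh(b_tf)\le2K\,R(f)$.
Therefore $\EE R(f)\ge\beta/(8K)$, which is the claim.

(b) Put $K=\lceil4\sqrt t\,\rceil\le5\sqrt t$, $b_0=0$ and $b_{l+1}=b_l+s_l\mathbf1\{|b_l|<K\}$, so that $|b_l|\le K$.
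Independently of the tree, draw a point $x$ with probability $|f(x)|/n$, and let $Y_l=\sign(f(x))\,b_l(x)$.
Then
\[
\EE[R(f)+R(-f)]\ge\EE\,\Sh(b_tf)/K=\EE Y_t/K .
\]
If $\Pr(|Y_t|<K)\ge1/2$, the same holds at all earlier levels.
Then \eqref{eq:cut} gives $\EE Y_t\ge t/(2\pi\sqrt D)$, and so $\EE Y_t/K\ge\sqrt{t/D}/32$.

Otherwise $\EE|Y_t|\ge K/2$.
By \eqref{eq:cut}, $Y_l$ is a submartingale with increments in $[-1,1]$.
It dominates its martingale part, which has mean zero and variance at most $t$ at time $t$.
Thus $\EE(Y_t)_-\le\sqrt t/2$, and $\EE Y_t\ge K/2-\sqrt t\ge K/4$.
\end{proof}

A forest of $J$ independent trees defines a soft split with at most $J2^t$ parts, namely $\mathbf1_A/J$ for each nonempty leaf $A$ of each tree.

\begin{lemma}
\label{lem:forest}
Let $0<r\le1$ and $J=\lceil CDr^{-3}\rceil$.
With probability at least $0.95$, the forest satisfies $|\sum_j(\mu_jf)_+-\EE R(f)|\le r\,\Sh|f|$ for all $f\in V$.
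\end{lemma}

\begin{proof}
The sum is an average of $J$ independent copies of $R(f)$.
Each lies in $[0,\Sh|f|]$ and is $1$-Lipschitz for the norm $\Sh|\cdot|$.
The unit sphere of this norm has an $(r/4)$-net of size at most $(12/r)^D$.
Apply Hoeffding's inequality with deviation $r/2$ on the net, and extend by the Lipschitz property and homogeneity.
\end{proof}

\subsection{Pruning}

\begin{lemma}
\label{lem:prune}
Let a soft split with $N$ parts be $r$-retaining, where $0<r\le1$, and let $h\ge CD^3r^{-3}$.
Then one can select at most $2h$ parts such that every $B$-target is represented by coefficients that vanish on the other parts and satisfy $0\le a_j\le32\max\{1,N/h\}/r$.
A random selection succeeds with probability at least $0.9$.
\end{lemma}

\begin{proof}
Write $\|f\|_*=\sum_j|\mu_jf|$.
Apply \eqref{eq:lewis} to the space of vectors $(\mu_jf)_j$ with $f\in V$, which contains the positive vector $(\mu_j1)_j$.
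This gives a probability vector $\nu$ with $|\mu_jf|\le4D\nu_j\|f\|_*$.
Select each $j$ independently with probability
\[
q_j=\min\{1,\ h(\nu_j+1/N)/2\},
\]
and call the selected set $I$.
Its expected size is at most $h$, so $|I|\le2h$ with probability at least $0.95$.

Let $\Phi(f)=\sum_{j\in I}(\mu_jf)_+/q_j$, whose mean is $\sum_j(\mu_jf)_+$.
For $\|f\|_*=1$, this mean is at most one and each term with $q_j<1$ is at most $8D/h$.
By Bernstein's inequality, $\Phi(f)$ deviates from its mean by more than $r/4$ with probability at most $2e^{-chr^2/D}$.
When $|I|\le2h$, the function $\Phi$ is $(1+16D)$-Lipschitz for $\|\cdot\|_*$.
Take a union bound over a net of radius $r/(80D)$ and size at most $(240D/r)^D$.
With probability at least $0.9$, we then have $|I|\le2h$ and
\[
\Big|\Phi(f)-\sum_j(\mu_jf)_+\Big|\le\frac r2\|f\|_*\qquad\text{for all }f\in V.
\]
In particular, $\Phi(f)\ge r\|f\|_*/2$ on $\Ccal$, $\Phi(f)+\Phi(-f)\le2\|f\|_*$ on $V$, and $\Phi(1)\ge1/2$.
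Lemma~\ref{lem:sep} thus applies to the measures $\mu_j/q_j$, $j\in I$, with $r/4$ in place of $r$.
It gives coefficients at most $16/r$.
Since $1/q_j\le\max\{1,2N/h\}$, the claim follows.
\end{proof}

The parts that are not selected can be merged into one, leaving at most $2h+1$ parts.

\subsection{Choosing the parameters}

\emph{The term $k$.}
The split into single points is $\beta$-retaining.
Apply Lemma~\ref{lem:prune} to it with $N=n$ and $h=\lfloor(k-1)/2\rfloor$, which is large enough because $k\ge(BD)^C$.
This gives a split into at most $k$ sub-domains with $\neff\ge\beta h/32\ge B^{-C}k$.
It serves for both (a) and (b).
It remains to attain the second term of each maximum.
Put $\ell=\lfloor(\log k)/8\rfloor$, so that $\ell\ge(\log k)/16$.

\emph{Part (a).}
Let $t=\ell$ if $\ell\ge\Lambda$, and $t=\lceil\Lambda^2/\ell\rceil$ otherwise.
In both cases $t\ge\Lambda$ and $\Lambda^2/t\le\ell$.
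Lemmas~\ref{lem:tree}(a) and~\ref{lem:forest} give an $r$-retaining soft split with $N\le J2^t$ parts, where
\[
r=\frac{\beta^2}{32}e^{-\Lambda^2/t},\qquad J\le CD\beta^{-6}e^{3\ell}\le k .
\]
If $\ell\ge\Lambda$, then $N(D+1)\le CD^2\beta^{-6}e^{4\ell}\le k$.
Lemmas~\ref{lem:sep} and~\ref{lem:round} give $\neff\ge nr/2=n\beta^2e^{-\Lambda^2/\ell}/64$.

If $\ell<\Lambda$, apply Lemma~\ref{lem:prune} with $h=\lceil CD^3r^{-3}\rceil$, and then Lemma~\ref{lem:round}.
The number of sub-domains is at most $(2h+1)(D+1)\le CD^4\beta^{-6}e^{3\ell}\le k$.
The coefficients are at most $32N/r\le k^22^t$.
Since $\ell\le t\le2\Lambda^2/\ell$, this is at most $e^{C\Lambda^2/\ell}$.

In both cases, part (a) follows from $\Lambda^2\le CD\log^2B$.

\emph{Part (b).}
Take $t=\ell$ and $r=\min\{1,\sqrt{\ell/D}\}/96$.
Lemmas~\ref{lem:tree}(b) and~\ref{lem:forest} give a soft split with $N(D+1)\le CD^{7/2}2^\ell\le k$ and $\sum_j|\mu_jf|\ge r\,\Sh|f|$ on $V$.
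Every $B$-target therefore satisfies $|Tf|\le(B/r)\sum_j|\mu_jf|$ on $V$.
By the Hahn--Banach theorem, it is represented by coefficients with $|a_j|\le B/r$.
Lemma~\ref{lem:round} gives $\neff\ge nr^2/B^2$, as required. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We work with a function $F(u,x)$ that is odd in $u$ and satisfies, for all unit vectors $u,u'$,
\begin{equation}
|F(u,x)-F(u',x)|\le|\ip{u-u'}x|,
\qquad
\EE_{x\sim N(0,I_d)}\big[F(u,x)\,\psi(\ip ux)\big]\ge0.51 .
\label{eq:test}
\end{equation}
Write $F_u=F(u,\cdot)$.
Taking $u'=-u$ shows that $|F_u(x)|\le|\ip ux|$.

For linear test functions take $F=\ip ux$, for which the expectation in \eqref{eq:test} is $0.682\ldots$.
For halfspaces take $F=\psi(\ip ux)$, for which it is $0.516\ldots$.
Since $\psi(y)=\int_{-1}^1\mathbf1\{y>b\}\,db-1$, in both cases
\begin{equation}
|TF_u-S_\alpha F_u|\le2\,\disc(T,S_\alpha).
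\label{eq:witness}
\end{equation}

\emph{Step 1: the target moves $F_u$.}
For each $u$, Chebyshev's inequality shows that $|\Sh F_u|\le0.001$ and $\Sh(F_u\,\psi(\ip u\cdot))\ge0.5$, except with probability $C/n$.
By Fubini's theorem and Markov's inequality, with probability $1-C/n$ these bounds hold for $99\%$ of the directions.
For those directions, $T_uF_u-\Sh F_u\ge0.124$ and $T_uF_u\ge0.12$.
By \eqref{eq:witness}, $\disc(T_u,\Sh)\ge1/20$, and $\disc(T_u,S_\alpha)\le1/40$ implies
\begin{equation}
S_\alpha F_u\ge0.07 .
\label{eq:needed}
\end{equation}

\emph{Step 2: a bound for all subsets.}
An $m\times d$ standard Gaussian matrix has operator norm at most $\sqrt m+\sqrt d+\tau$, except with probability $e^{-\tau^2/2}$ \citep{davidson}.
Take $\tau^2=6m\log(en/m)$, and sum over the at most $(en/m)^m$ subsets of each size $m$.
The total failure probability is at most $\sum_m(en/m)^{-2m}\le1/n$.
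Outside this event, the data matrix $X_A$ of every nonempty subset $A$ satisfies
\[
\frac{\|X_A\|_{\mathrm{op}}}{\sqrt{|A|}}\le\sqrt{\frac d{|A|}}+4\sqrt{\log\frac{en}{|A|}} .
\]

\emph{Step 3: a typical direction.}
Fix data satisfying Steps 1 and 2, and fix any split.
The claimed bounds increase with $k$, so we may assume that it has at most $k$ parts and let $k'\le k$ be their number.
Put $p_i=n_i/n$.
The function $u\mapsto\Sh_iF_u$ is odd, and by \eqref{eq:test} its Lipschitz constant is at most $\|X_{A_i}\|_{\mathrm{op}}/\sqrt{n_i}$.
A centered $L$-Lipschitz function $G$ on the unit sphere satisfies $\EE e^{cdG^2/L^2}\le2$ \citep[Section~5.1]{vershynin}.
Hence
\[
|\Sh_iF_u|=z_i(u)\Big(\frac1{\sqrt{n_i}}+4\sqrt{\frac{\log(e/p_i)}d}\Big),
\qquad\text{where }\EE_ue^{cz_i^2}\le2 .
\]
Let $q_i=(p_i+1/k')/2$.
By Markov's inequality and $\sum_ip_i\log(1/p_i)\le\log k$, at least $95\%$ of the directions satisfy
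\begin{equation}
\sum_iz_i^2\le Ck,\qquad
\sum_iq_ie^{cz_i^2}\le C,\qquad
\sum_ip_i(\Sh_iF_u)^2\le C\Big(\frac kn+\frac{\log(ek)}d\Big).
\label{eq:typical}
\end{equation}
Fix a direction satisfying both \eqref{eq:typical} and Step 1.
Put $\rho=n/\neff(\alpha)=\sum_i\alpha_i^2/p_i$.

\emph{Step 4: signed weights.}
By Cauchy--Schwarz and the last bound in \eqref{eq:typical},
\[
(S_\alpha F_u)^2\le C\rho\Big(\frac kn+\frac{\log(ek)}d\Big).
\]
With \eqref{eq:needed} this gives $\neff\le C(k+n\log k/d)$.
Since also $\neff\le n$, the second claim follows.

\emph{Step 5: nonnegative weights.}
Jensen's inequality gives $\mathrm{KL}(\alpha\|p)\le\log\rho$.
The entropy of $\alpha$ is at most $\log k$, so
\[
\sum_i\alpha_i\log(e/p_i)\le\log(ek\rho).
\]
Also $\mathrm{KL}(\alpha\|q)\le\log(2\min\{k,\rho\})$.
The variational formula for relative entropy now gives
\[
c\sum_i\alpha_iz_i^2\le\mathrm{KL}(\alpha\|q)+\log\sum_iq_ie^{cz_i^2}\le C\log(e\min\{k,\rho\}).
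\]
The product of the right-hand sides of the last two displays is at most $C\log(ek)\log(e\rho)$.
Two applications of Cauchy--Schwarz therefore yield
\[
S_\alpha F_u\le\sum_i\frac{\alpha_iz_i}{\sqrt{n_i}}+\frac4{\sqrt d}\sum_i\alpha_iz_i\sqrt{\log(e/p_i)}
\le C\sqrt{\frac k{\neff}}+C\sqrt{\frac{\log(ek)\log(e\rho)}d}.
\]
By \eqref{eq:needed}, either $\neff\le Ck$ or $\log(e\rho)\ge cd/\log k$.
This is the first claim. \qed

\section{Proof of Theorem~\ref{thm:spectral}}
\label{app:spectral}

(a) If $k>n$, use single points.
Otherwise apply Theorem~\ref{thm:upper}(a) with $D=1+d(d+1)/2$, taking the constant in $k=\lceil B^{Cd}\rceil$ large enough.

(b) Let $\zeta>0$ be small enough in terms of $B$ and $d$.
Empirical Gaussian measures converge in quadratic Wasserstein distance.
So for all large $n$ there are a dataset and a coupling $(Y,X)$ with $Y\sim\Sh$, $X\sim N(0,I_d)$ and $\EE|X-Y|^2\le\zeta^2$.
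Consider a split as in the statement, and put $K=100k\rho$.
We must show that $K\ge B^{cd}$, so we may assume $K\le B^d$.

For a unit vector $u$, let $E_u=\{x:|\ip ux|\le b\}$ be the slab of Gaussian measure $1/B$.
This measure is concave in $b$ and equals $1/2$ at $b=0.674\ldots$, so $b\le1.35/B$.
The function $\omega_u=1/B+(B-1)\mathbf1_{E_u}$ takes values in $[1/B,B]$ and has Gaussian mean one.
Moreover,
\[
\EE\big[\omega_u(X)\ip uX^2\big]\le\frac1B+\frac{b^2}3\le\frac{1.31}B .
\]
The weights $w(Y)=\EE[\omega_u(X)\mid Y]$ define a $B$-target $T$.
By Minkowski's inequality, $T\ip u\cdot^2\le(\sqrt{1.31/B}+\sqrt B\,\zeta)^2\le1.32/B$.
Hence the corresponding mixture has $S_\alpha\ip u\cdot^2\le1.42/B$.

Call $A_i$ \emph{large} if $n_i/n\ge1/K$.
By Cauchy--Schwarz, the other sub-domains have total weight at most $\sqrt{\rho k/K}=0.1$.
So some large sub-domain has $\Sh_i\ip u\cdot^2\le1.58/B$.
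Let $G_i=\EE[XX^\top\mid Y\in A_i]$ and $v=1.6/B$.
For a large sub-domain, $\EE[|X-Y|^2\mid Y\in A_i]\le B^d\zeta^2$.
We conclude that
\begin{equation}
\text{every unit vector $u$ satisfies $u^\top G_iu\le v$ for some large $A_i$.}
\label{eq:cover}
\end{equation}

If $A_i$ is large, the law of $X$ given $Y\in A_i$ has density at most $K$ with respect to $N(0,I_d)$.
Its relative entropy is therefore at most $\log K$.
Gaussians maximize entropy for a given second moment.
So, with $g_i=(\det G_i)^{1/d}$,
\[
\log K\ge\tfrac12(\operatorname{tr}G_i-d-\log\det G_i)\ge\tfrac d2(g_i-1-\log g_i).
\]
Suppose that some large sub-domain has $g_i\le\sqrt v$.
Since $v\le0.8$, this gives $\log K\ge cd\log(1/v)$.

Otherwise, let $u$ be uniform on the sphere.
The formula for the volume of an ellipsoid says that $\EE_u(u^\top G_iu)^{-d/2}=g_i^{-d/2}$.
By Markov's inequality, $\Pr_u(u^\top G_iu\le v)\le(v/g_i)^{d/2}\le v^{d/4}$ for each large $A_i$.
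Then \eqref{eq:cover} forces $K\ge k\ge v^{-d/4}$.

In both cases the claim follows from $1/v\ge B^{0.3}$. \qed

\section{Proof of Theorem~\ref{thm:kernel}}
\label{app:kernel}

(a) We may work in the finite-dimensional span of the feature vectors.
Put $\varphi=(\phi,1)$, so that $1\le|\varphi|\le\sqrt2$.
In this appendix, redefine
\[
\beta=\frac\epsilon{2B},\qquad\Lambda=\frac{20}\beta,\qquad
\Ccal=\{f=\ip v\varphi:\ |v|\le2,\ \Sh f_+\ge\beta\}.
\]
Every $f\in\Ccal$ satisfies $|f|\le3$.
For a target with $0\le w\le B$ and a vector with $|u|\le1$, consider
\[
f_u=\ip u{\phi-T\phi}+\epsilon/2 .
\]
It has $Tf_u=\epsilon/2$, and so it lies in $\Ccal$.

\emph{Trees.}
Use the map $\varphi$ at every node.
For $f\in\Ccal$, \eqref{eq:arcsin} gives $f(x)\,\EE s(x)\ge f(x)^2/5$.
Let $t\ge\Lambda$, and define $b_l$ and $H_l$ as in Lemma~\ref{lem:tree}(a), with $\eta=\Lambda/t$ and $K=6e^{\eta^2t}/\beta$.
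We do not normalize $f$.
Since $\Sh f_-\le3$, inequality \eqref{eq:active} still holds.
Also $\EE b_l(x)\le1$ wherever $f(x)<0$.
By Cauchy--Schwarz,
\[
H_{l+1}\le H_l-\frac\eta5\,\EE\,\Sh\big(b_lf_-^2\mathbf1\{b_l\le K\}\big)\le H_l-\frac\eta5(H_l)_+^2 .
\]
Thus $H_l$ is nonincreasing, and $1/H_{l+1}\ge1/H_l+\eta/5$ as long as $H_{l+1}>0$.
Hence $H_t\le5/\Lambda=\beta/4$.
As before, $\EE R(f)\ge\beta/(8K)=2r$, where $r=\beta^2e^{-\Lambda^2/t}/96$.

\emph{Forests and pruning.}
We use the following consequence of symmetrization and contraction.
For independent random vectors $\xi_j$,
\begin{equation}
\EE\sup_{|v|\le2}\Big|\sum_j\big(\ip v{\xi_j}_+-\EE\ip v{\xi_j}_+\big)\Big|
\le C\Big(\sum_j\EE|\xi_j|^2\Big)^{1/2}.
\label{eq:contraction}
\end{equation}
Apply it to each of the $2^t$ leaf positions in a forest of $J=\lceil C4^tr^{-2}\rceil$ trees.
This gives a soft split with $N\le C8^tr^{-2}$ parts and $\sum_j(\mu_jf)_+\ge r$ on $\Ccal$.

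Given any soft split with this property, put $p_j=\mu_j1$ and let $h\ge Cr^{-2}$.
Select parts independently with probabilities $q_j=\min\{1,h(p_j+1/N)/2\}$.
We have $\sum_{j:q_j<1}|\mu_j\varphi|^2/q_j\le4/h$.
By \eqref{eq:contraction}, some selection $I$ with $|I|\le2h$ satisfies
\begin{equation}
\sum_{j\in I}(\mu_jf)_+/q_j\ge r/2\qquad\text{for all }f\in\Ccal .
\label{eq:kernelret}
\end{equation}
Without pruning, \eqref{eq:kernelret} holds with all parts selected and all $q_j=1$.

\emph{Weights.}
Put $\rho=6/(r\min_jq_j)$.
Consider the compact convex set of coefficients supported on $I$ with $0\le a_j\le\rho$ and $\sum_ja_jp_j=1$.
Given $u$, take $a_j$ proportional to $\mathbf1\{\mu_jf_u>0\}/q_j$ on $I$.
By \eqref{eq:kernelret} and $|f_u|\le3$, the normalizing constant is at least $r/6$, so this choice lies in the set.
It has $\sum_ja_j\mu_jf_u\ge0$, that is, $\ip u{T\phi-\sum_ja_j\mu_j\phi}\le\epsilon/2$.
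By the minimax theorem, a single $a$ in the set satisfies $|T\phi-\sum_ja_j\mu_j\phi|\le\epsilon/2$.

Apply the pruning and weighting steps first to the split into single points, with $r=\beta$ and $h=\lfloor(k-1)/2\rfloor$.
This gives $\neff\ge c\beta k$, the first term of the maximum.

For the second term, choose $\ell$ and $t$ as in the proof of Theorem~\ref{thm:upper}(a).
If $\ell\ge\Lambda$, do not prune.
If $\ell<\Lambda$, prune with $h=\lceil Cr^{-2}\rceil$ and merge the remaining parts.
In both cases the resulting soft split has $N'\le C\beta^{-4}e^{5\ell}\le\epsilon^2k/32$ parts, and $\rho\le\beta^{-C}e^{C\Lambda^2/\ell}$.
If $n/\rho<k$, the first construction already gives $\neff\ge c\beta n/\rho$, which suffices.
So assume $n/\rho\ge k$.

\emph{Rounding.}
Assign each point $x$ independently to part $j$ with probability $\pi_j(x)$.
Let $e_j$ be the resulting change in $\mu_j\varphi$.
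Then $\EE|e_j|^2\le2p_j/n$, so some assignment has $\sum_j|e_j|^2/p_j\le2N'/n$.
For all coefficients in the set above,
\[
\Big|\sum_ja_je_j\Big|^2\le\Big(\sum_ja_j^2p_j\Big)\frac{2N'}n\le\frac{2\rho N'}n\le\frac{\epsilon^2}{16}.
\]
So the weighted feature sum and the total mass each change by at most $\epsilon/4$.
Rescaling the mass to one moves the feature sum by at most another $\epsilon/4$.
The final weights have discrepancy at most $\epsilon$ and $\neff\ge n/(2\rho)$.
This proves (a).

(b) Take Gaussian data in dimension $d=\lfloor(120\epsilon)^{-2}\rfloor\ge2$, with $\phi(x)=x/\max\{6\sqrt d,|x|\}$.
The function $F(u,x)=6\sqrt d\,\ip u{\phi(x)}$ is odd in $u$ and satisfies the first condition in \eqref{eq:test}.
It also satisfies the second, since the expectation there is at least
\[
0.68-\EE\big[|\ip ux|\,\mathbf1\{|x|>6\sqrt d\}\big]\ge0.68-\tfrac16>0.51 .
\]
If the discrepancy is at most $\epsilon$, then $|T_uF_u-S_\alpha F_u|\le6\sqrt d\,\epsilon\le0.05$.
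This gives \eqref{eq:needed}, and the rest of Appendix~\ref{app:lower} applies unchanged. \qed

\end{document}
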